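\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\textbf{Proportional redistribution when incomes can be shifted}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mart\'{\i}nez and Moreno-Ternero single out laissez-faire and proportional redistribution by requiring, among other things, that no group gain from reallocating incomes or needs. For three or more agents, we obtain the same two rules from continuity, stability, dummy and two conditions on pairs: a pair gains nothing by shifting needs, and gains at most a fixed fraction $\delta<1/\sqrt5$ of any income it shifts. Neither homogeneity nor equal treatment of equals is needed, and the constant is optimal for three agents. If incomes and allocations are non-negative, and no group gains by shifting needs, the condition on shifting income can be dropped altogether.
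\end{abstract}

\newpage

\section{Introduction}
A society that redistributes income gives its members reasons to rearrange the figures on which redistribution is based. Business partners may choose in whose name a profit is recorded, and relatives may choose which household counts a dependent among its needs. The axiomatic literature usually responds by demanding that no such rearrangement ever pay \citep[e.g.,][]{Moulin1985,Moulin1987,JMS2007}. The demand is severe, especially for incomes, where it excludes every tax schedule with more than one marginal rate. One may therefore wonder how much of a conclusion drawn from it would remain if some gain from shifting income were tolerated.

In this paper, we ask that question about the case for \textit{proportional redistribution} made by \cite{MMT2025}. In their model, each agent has an \textit{income}, possibly negative, and a non-negative \textit{need}, and a \textit{rule} divides the aggregate income among the agents. Their main theorem involves six requirements. Three of them (homogeneity, equal treatment of equals and continuity) form a package called \textit{core}. The others are \textit{no advantageous transfer} (reallocating incomes and needs within a group does not change what the group receives), \textit{stability} (applying the rule a second time changes nothing) and \textit{dummy} (no income and no need means no award). Only laissez-faire and the division of income in proportion to needs meet all six.

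Our main result reaches the same conclusion, for any fixed population of at least three agents, from considerably less. We keep continuity, stability and dummy, and we discard homogeneity and equal treatment of equals. Of no advantageous transfer we keep two fragments, both about pairs of agents. A pair should gain nothing from shifting needs. It may gain from shifting income, provided that the gain never exceeds a fixed fraction $\delta$ of the amount shifted. Whenever $\delta<1/\sqrt5\approx0.447$, the rule must be \emph{exactly} laissez-faire or \emph{exactly} proportional. Tolerating a gain of 44 cents per dollar thus admits no new rule. At $\delta=1/\sqrt5$ a new rule does appear for three agents, even if all the core axioms are imposed.

Behind this result lies a second one, which assumes nothing about income transfers. Suppose that a rule satisfies continuity, stability and dummy, and that no group gains from shifting needs. Then, on the problems with non-negative incomes, it is laissez-faire or proportional. So, given those axioms, a restriction on income transfers is needed only because some incomes may be negative.

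Our work belongs to the literature on non-manipulable division, which goes back to \cite{ONeill1982} and \cite{Moulin1985,Moulin1987}. The closest general result is due to \cite{JMS2007}. They allow agents to have vectors of characteristics, and show that, with three or more agents and under a mild boundedness condition, immunity to reallocations makes awards affine in those characteristics. Versions in which only pairs, or only connected groups in a network, can reallocate are studied by \cite{JM2003} and \cite{Ju2013}. Merely removing homogeneity and equal treatment of equals from the theorem of \cite{MMT2025} would be a short exercise with these tools. But the tools rest on exact invariance, and under our axioms they give no functional form in incomes. We treat incomes topologically instead, using the fact that a continuous and stable rule retracts the space of income profiles onto the set of its outcomes. Bounding the gains from manipulation, rather than forbidding them, is a familiar idea in mechanism design \citep[e.g.,][]{ALV2026}.

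Section~\ref{model} sets out the model and the axioms. Section~\ref{main} states the two characterizations and the example showing that the constant cannot be raised. Section~\ref{further} discusses other ways to restrict the role of incomes, and the independence of the axioms. Section~\ref{conclusion} concludes. The proofs are gathered in an Appendix.

\section{The model}\label{model}
We use the model of \cite{MMT2025}, with a fixed set $N=\{1,\dots,n\}$ of \textbf{agents}. Throughout, $n\geq3$.\footnote{Their theorem must also be read for a fixed population of at least three agents. None of its axioms links different populations, and with two agents no advantageous transfer is vacuous, so that the rule $R^{\mathrm{sq}}$ of Section~\ref{further} satisfies all of them.} Agent $i$ has an \textbf{income} $y_i\in\mathbb{R}$ and a \textbf{need} $z_i\in\mathbb{R}_+$. We write $Y=\sum_{i\in N}y_i$ and $Z=\sum_{i\in N}z_i$, and $Y_S$ and $Z_S$ for the sums over a group $S\subseteq N$. The $i$-th unit vector is $e_i$. A \textbf{problem} is a pair $(y,z)\in\mathbb{R}^N\times\mathbb{R}^N_+$ with $Z>0$, and $\mathcal{D}$ is the set of problems. A \textbf{rule} is a mapping $R:\mathcal{D}\to\mathbb{R}^N$ such that $\sum_{i\in N}R_i(y,z)=Y$ for each problem. Two rules are central.

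\medskip
\textbf{Laissez-faire}. For each $(y,z)\in\mathcal{D}$, $R^L(y,z)=y$.

\medskip
\textbf{Proportional redistribution}. For each $(y,z)\in\mathcal{D}$, $R^P(y,z)=\frac{Y}{Z}\,z$.

\medskip
We take the next three axioms from \cite{MMT2025} without change.

\medskip
\textbf{Continuity}. The mapping $R$ is continuous on $\mathcal{D}$.

\medskip
\textbf{Stability}. For each $(y,z)\in\mathcal{D}$, $R(R(y,z),z)=R(y,z)$.

\medskip
\textbf{Dummy}. For each $(y,z)\in\mathcal{D}$ and each $i\in N$ with $y_i=z_i=0$, $R_i(y,z)=0$.

\medskip
Their theorem uses three more. \textit{Homogeneity} requires $R(\rho y,\rho z)=\rho R(y,z)$ for $\rho>0$. \textit{Equal treatment of equals} requires $R_i(y,z)=R_j(y,z)$ whenever $(y_i,z_i)=(y_j,z_j)$. \textit{No advantageous transfer} requires $\sum_{i\in S}R_i(y,z)=\sum_{i\in S}R_i(y',z')$ whenever the two problems agree outside $S$, $Y_S=Y'_S$ and $Z_S=Z'_S$.

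We treat the two kinds of transfers in this last axiom separately. The first kind moves needs and leaves all incomes where they are. Formally,

\medskip
\textbf{No advantageous transfer of needs}. For each $S\subseteq N$ and each $(y,z),(y,z')\in\mathcal{D}$ such that $Z_S=Z'_S$ and $z_i=z'_i$ for all $i\notin S$,
$$
\sum_{i\in S}R_i(y,z)=\sum_{i\in S}R_i(y,z').
$$

When this is required only for $|S|=2$, we speak of \textbf{pairwise no advantageous transfer of needs}. The two versions coincide for $n=3$, as singletons and $N$ itself impose no restriction.

The second kind moves incomes. Here we consider only pairs, and we allow them to profit, up to a rate $\delta\geq0$. Formally,

\medskip
\textbf{$\delta$-bounded gains}. For each $(y,z)\in\mathcal{D}$, each pair of distinct agents $j,k$, and each $t\in\mathbb{R}$, if $y'=y+t(e_j-e_k)$ then
$$
\big|R_j(y',z)+R_k(y',z)-R_j(y,z)-R_k(y,z)\big|\leq\delta|t|.
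$$

Since a transfer can be undone, omitting the absolute value on the left would give the same axiom. No advantageous transfer implies both no advantageous transfer of needs and $0$-bounded gains.

\section{The main results}\label{main}
We begin with the characterization on the whole domain.

\begin{theorem}\label{thm:main}
Let $n\geq3$ and $0\leq\delta<1/\sqrt5$. A rule satisfies continuity, pairwise no advantageous transfer of needs, $\delta$-bounded gains, stability and dummy if and only if it is either laissez-faire or proportional redistribution.
\end{theorem}

Theorem~1 of \cite{MMT2025} follows already from the case $\delta=0$. Homogeneity, equal treatment of equals and full immunity to transfers by groups of any size now become conclusions. One might have expected a small $\delta$ only to force the rule to be close to one of the two rules. Theorem~\ref{thm:main} says that there are no such nearby rules.

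The next result describes what happens when income transfers are left unrestricted, while the axiom on needs applies to all groups. By the \textit{non-negative model} we mean the variant in which rules are defined only for problems with $y\in\mathbb{R}^N_+$ and take values in $\mathbb{R}^N_+$.

\begin{theorem}\label{thm:needs}
Let $n\geq3$, and let $R$ satisfy continuity, no advantageous transfer of needs, stability and dummy. Then both of the following hold:
\begin{itemize}
\item[(i)] Either $R=R^P$ on all problems with $Y\geq0$, or $R=R^L$ on all problems with $y\in\mathbb{R}^N_+$.
\item[(ii)] Either $R=R^P$ on all problems with $Y\leq0$, or $R=R^L$ on all problems with $-y\in\mathbb{R}^N_+$.
\end{itemize}
Moreover, in the non-negative model, a rule satisfies these four axioms if and only if it is either laissez-faire or proportional redistribution.
\end{theorem}

The intuition is as follows. Fix $Y\neq0$ and $Z$. If some outcome of the rule would be revised after a reallocation of needs, then the rule has an isolated outcome for some profile of needs. But its outcomes form a connected set, and this forces the rule to ignore the distribution of income and to be proportional. If no outcome would be revised, then dummy and Brouwer's theorem show that every income profile without mixed signs is an outcome, which the rule must then leave alone.

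Other behavior is thus possible only when positive and negative incomes coexist. Our last theorem exhibits such behavior with gains as small as Theorem~\ref{thm:main} permits. Let $n=3$ and let $\varphi=(1+\sqrt5)/2$ be the golden ratio. For $y\in\mathbb{R}^3$ with $Y=1$ and $y_1\geq y_2\geq y_3$, and for $s\in\mathbb{R}$, put
$$
\tau(y)=\frac{y_1-\varphi y_3-1}{\sqrt5\,\varphi^2},
\qquad
\gamma(s)=\Big(1-\frac{s}{\varphi},\ s,\ -\frac{s}{\varphi^2}\Big),
$$
and, with $\operatorname{med}$ denoting the median,
$$
r^*(y)=
\begin{cases}
y & \text{if }\tau(y)\leq0,\\
\gamma\big(\operatorname{med}\{0,\ y_2-\tau(y),\ 1/\varphi\}\big) & \text{if }\tau(y)>0.
\end{cases}
$$
Extend $r^*$ to the other profiles with $Y=1$ by relabeling the agents.

\medskip
\textbf{Hexagonal rule}. For each $(y,z)\in\mathcal{D}$, $R^{\mathrm{hex}}(y,z)=Y\,r^*(y/Y)$ if $Y\neq0$, and $R^{\mathrm{hex}}(y,z)=0$ if $Y=0$.

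\medskip
For $Y>0$, this rule does not intervene in the hexagon of profiles with $\max_iy_i-\varphi\min_iy_i\leq Y$, and it sends every other profile to the boundary of that hexagon.

\begin{theorem}\label{thm:sharp}
Let $n=3$. The hexagonal rule satisfies homogeneity, equal treatment of equals, continuity, no advantageous transfer of needs, $(1/\sqrt5)$-bounded gains, stability and dummy. It is neither laissez-faire nor proportional redistribution.
\end{theorem}

For three agents, therefore, the characterization in Theorem~\ref{thm:main} holds if and only if $\delta<1/\sqrt5$, and restoring the core axioms would not move this threshold. In particular, no larger constant works for all population sizes.

\section{Further insights}\label{further}
For every $n$, the characterization on the whole domain needs more than the four axioms of Theorem~\ref{thm:needs}. To see this, we adapt the constrained equal losses rule for claims problems \citep[e.g.,][]{Thomson2019}. When $Y>0$, negative incomes are written off, and the other agents share the cost as equally as their incomes allow.

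\medskip
\textbf{Debt relief}. If $Y>0$, $R^D_i(y,z)=\max\{0,y_i-\lambda\}$ for each $i\in N$, where $\lambda\geq0$ makes these amounts add up to $Y$. If $Y<0$, $R^D(y,z)=-R^D(-y,z)$. If $Y=0$, $R^D(y,z)=0$.

\medskip
This rule also helps to assess another relaxation of no advantageous transfer. Instead of limiting what a pair gains, we may limit the effect of its transfer on each third party.

\medskip
\textbf{$\delta$-bounded spillovers}. For each $(y,z)\in\mathcal{D}$, each triple of distinct agents $i,j,k$, and each $t\in\mathbb{R}$,
$$
\big|R_i(y+t(e_j-e_k),z)-R_i(y,z)\big|\leq\delta|t|.
$$

\begin{proposition}\label{prop:spill}
Let $n\geq3$.
\begin{itemize}
\item[(i)] For $0\leq\delta<1/\sqrt5$, a rule satisfies continuity, no advantageous transfer of needs, $\delta$-bounded spillovers, stability and dummy if and only if it is either laissez-faire or proportional redistribution.
\item[(ii)] Debt relief satisfies homogeneity, equal treatment of equals, continuity, no advantageous transfer of needs, stability, dummy, $\frac12$-bounded spillovers and $\frac{n-2}{n-1}$-bounded gains.
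\end{itemize}
\end{proposition}

Thus, whatever the population size, the threshold for spillovers lies between $1/\sqrt5$ and $1/2$.

Both debt relief and the hexagonal rule have kinks. The next result, which involves no bound on income transfers, shows that this is unavoidable.

\begin{proposition}\label{prop:diff}
Let $n\geq3$, and let $R$ be a rule such that $R(\cdot,z)$ is differentiable for each $z$. Then $R$ satisfies continuity, no advantageous transfer of needs, stability and dummy if and only if it is either laissez-faire or proportional redistribution.
\end{proposition}

Finally, the axioms in Theorem~\ref{thm:main} are independent. Each rule below differs from $R^L$ and $R^P$, and satisfies all of them except the one named.
\begin{itemize}
\item \emph{Continuity}: the rule equal to $R^L$ when $Y\geq0$ and to $R^P$ when $Y<0$.
\item \emph{Pairwise no advantageous transfer of needs}: $R^{\mathrm{sq}}_i(y,z)=Yz_i^2/\sum_{j\in N}z_j^2$.
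\item \emph{$\delta$-bounded gains}: debt relief.
\item \emph{Stability}: $\frac12R^L+\frac12R^P$.
\item \emph{Dummy}: equal division of $Y$.
\end{itemize}
The second example also shows why needs and incomes are treated differently. For each $\eta\in(0,1)$, the rule $(1-\eta)R^P+\eta R^{\mathrm{sq}}$ satisfies continuity, $0$-bounded gains, stability and dummy, and its gains from transfers of needs are $\eta$ times those of $R^{\mathrm{sq}}$. Arbitrarily small gains from shifting needs are therefore enough to admit new rules.

\section{Conclusion}\label{conclusion}
We have shown that the choice between laissez-faire and proportional redistribution does not hinge on exact immunity to income shifting. With at least three agents, and given continuity, stability, dummy and immunity to pairwise transfers of needs, it suffices that pairs gain from shifting income at no more than a fixed rate below $1/\sqrt5$. In the non-negative model, with immunity to all transfers of needs, no such bound is required. We have not determined the exact threshold for a given $n\geq4$. For bounded gains, our results place it between $1/\sqrt5$ and $(n-2)/(n-1)$.

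Stability has produced pairs of polar rules before. In the model without needs, \cite{MMT2022} combine it with additivity and equal treatment of equals to obtain laissez-faire and full redistribution, and \cite{AMRS2026} use it to select the two extreme members of a family of geometric intergenerational transfer rules.\footnote{See also \cite{CMT2021} on stability with two agents, and \cite{MMT2024} on additive rules in the model with needs.} In those results, as in \cite{MMT2025}, the other axioms first impose an algebraic structure on the dependence on incomes, and stability then selects within it. Here stability, together with continuity, does much of the work of determining that dependence.

\section*{Appendix}
We prove Theorem~\ref{thm:needs} first, because the other characterizations build on its proof. Both $R^L$ and $R^P$ are differentiable in $y$ and satisfy all the axioms above, so in each characterization only the converse implication needs an argument.

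Given $Y\in\mathbb{R}$ and $Z>0$, we write
$$
H=\Big\{y\in\mathbb{R}^N:\sum_{i\in N}y_i=Y\Big\},
\qquad
K=\Big\{z\in\mathbb{R}^N_+:\sum_{i\in N}z_i=Z\Big\}.
$$
If $Y\neq0$, then $\Delta=\frac YZK$ is the simplex of profiles in $H$ without mixed signs. Given also a rule $R$, we write
$$
F=\{x\in H: R(x,z)=x\text{ for all }z\in K\},
$$
which is closed when $R$ is continuous. Interiors, boundaries and balls are taken relative to the relevant hyperplane, $\|\cdot\|$ is the Euclidean norm, and $[x,x']$ is the segment joining $x$ and $x'$.

We rely on Brouwer's theorem: a continuous mapping of a non-empty compact convex subset of a Euclidean space into itself has a fixed point. We use it through the following classical consequence, a form of the Poincar\'e--Bohl theorem.

\begin{lemma}\label{lem:cover}
Let $C\subset H$ be compact and convex, let $x$ be an interior point of $C$, and let $g:C\to H$ be continuous. If $x\notin[y,g(y)]$ for every boundary point $y$ of $C$, then $x\in g(C)$.
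\end{lemma}

\begin{proof}
Take $x$ as the origin and suppose that $g$ never vanishes. Let $\mu$ be the gauge of $C$, which is continuous, and positive away from the origin. The mapping $y\mapsto-g(y)/\mu(-g(y))$ sends $C$ continuously into its boundary, so it has a fixed point $y$ on the boundary. Then $g(y)$ is a negative multiple of $y$, and $[y,g(y)]$ contains the origin, a contradiction.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:needs}}
The main part of the argument concerns fixed aggregates.

\begin{lemma}\label{lem:slice}
Let $R$ satisfy continuity, no advantageous transfer of needs, stability and dummy. For each $Y\neq0$ and $Z>0$, one of the following holds:
\begin{itemize}
\item[(P)] $R=R^P$ on $H\times K$.
\item[(L)] $R(H\times K)\subseteq F$ and $\Delta\subseteq F$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1}. We show that there are continuous functions $c:H\to\mathbb{R}^N$ and $B:H\to\mathbb{R}$ such that
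\begin{equation}\label{eq:affine}
R(y,z)=c(y)+B(y)z\qquad\text{for all }(y,z)\in H\times K.
\end{equation}
This step is the standard argument of \cite{Moulin1987} and \cite{JMS2007}, applied with incomes held fixed.

Fix $y\in H$. By \emph{no advantageous transfer of needs} for $N\setminus\{i\}$, we have $R_i(y,z)=f_i(z_i)$ on $K$, for some continuous $f_i:[0,Z]\to\mathbb{R}$. Let $g_i=f_i-f_i(0)$. Take distinct $i,j,k$ and $s,t\geq0$ with $s+t\leq Z$. Applying the axiom to $\{i,j\}$ and the profiles $se_i+te_j+(Z-s-t)e_k$ and $(s+t)e_i+(Z-s-t)e_k$ gives
$$
g_i(s)+g_j(t)=g_i(s+t).
$$
Setting $s=0$ shows that all the $g_i$ are the same function $g$. The equation then gives $g(qZ)=qg(Z)$ for each rational $q\in[0,1]$, so $g$ is linear by continuity. This proves (\ref{eq:affine}). The functions $c$ and $B$ are continuous because $c_i(y)=R_i(y,Ze_j)$ for $j\neq i$, and $ZB(y)=R_1(y,Ze_1)-c_1(y)$.

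\textbf{Step 2}. Suppose that $B(x)\neq0$ for some $x=R(y^0,z^0)$ with $(y^0,z^0)\in H\times K$. We show that (P) holds.

Let $\psi(z)=c(x)+B(x)z$. This is an affine bijection from the hyperplane containing $K$ onto $H$, and $\psi(z)=R(x,z)$ for $z\in K$. By \emph{stability}, $\psi(z^0)=x$. Let
$$
U=\{z\text{ in the interior of }K: B(\psi(z))\neq0\}.
$$
This set is open. It is non-empty because $B(\psi(z^0))\neq0$ and $z^0$ is a limit of interior points of $K$. The set $\psi(U)$ is open in $H$.

Fix $z\in U$. For each $z'\in U$, \emph{stability} at the problem $(x,z')$ gives $R(\psi(z'),z')=\psi(z')$. Hence, by (\ref{eq:affine}),
$$
R(\psi(z'),z)=\psi(z')+B(\psi(z'))(z-z').
$$
So $\psi(z)$ is the only fixed point of $R(\cdot,z)$ in the open set $\psi(U)$. By \emph{stability}, the set of fixed points of $R(\cdot,z)$ in $H$ is the image $R(H,z)$, which is connected by \emph{continuity}. A connected set with an isolated point is a singleton. Therefore $R(y,z)=\psi(z)$ for all $y\in H$.

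This holds for every $z\in U$. For fixed $y$ both sides are affine in $z$, so $R(y,z)=c(x)+B(x)z$ on all of $H\times K$. Given $i$, \emph{dummy} at $(Ye_j,Ze_j)$, with $j\neq i$, yields $c_i(x)=0$. As awards add up to $Y$, we get $B(x)=Y/Z$, which is (P).

\textbf{Step 3}. Suppose instead that $B(x)=0$ for every $x\in R(H\times K)$. We show that (L) holds.

If $x=R(y,z)$ and $z'\in K$, then $R(x,z')=R(x,z)=x$, by (\ref{eq:affine}) and \emph{stability}. Thus $R(H\times K)\subseteq F$. Now define $G:\Delta\to H$ by
$$
G(y)=R\Big(y,\frac ZY\,y\Big).
$$
It is continuous and takes values in $F$. If $y$ is on the boundary of $\Delta$, then $y_i=0$ for some $i$, and $G_i(y)=0$ by \emph{dummy}. Hence $[y,G(y)]$ contains no interior point of $\Delta$. By Lemma~\ref{lem:cover}, the interior of $\Delta$ lies in $G(\Delta)\subseteq F$. As $F$ is closed, $\Delta\subseteq F$.
\end{proof}

We now prove the theorem. Consider two subsets of the open quadrant $\{(Y,Z):Y>0,\ Z>0\}$: the set where $R=R^P$ on $H\times K$, and the set where $R=R^L$ on $\Delta\times K$. They cover the quadrant, by Lemma~\ref{lem:slice}. They are disjoint, as $R^L$ and $R^P$ differ at $(Ye_1,Ze_2)$. Each is closed in the quadrant by \emph{continuity}, because $(Y^\nu,Z^\nu)\to(Y,Z)$ implies $\big(\frac{Y^\nu}{Y}y,\frac{Z^\nu}{Z}z\big)\to(y,z)$. Since the quadrant is connected, one of the two sets is all of it. Problems with $Y=0$ are covered by letting $\varepsilon\downarrow0$ in $(y+\varepsilon e_1,z)$. This proves (i). The same argument with $Y<0$ and $(y-\varepsilon e_1,z)$ proves (ii).

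In the non-negative model, the proof of Lemma~\ref{lem:slice} applies for $Y>0$ with $\Delta$ in place of $H$ as the set of income profiles. Indeed, $\Delta$ is connected and contains the profiles $Ye_j$, and every outcome of the rule, including each point of $\psi(U)$, lies in $\Delta$. Thus $R=R^P$ or $R=R^L$ on $\Delta\times K$, and the previous paragraph, again with $\Delta$ in place of $H$, completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:main}}
Let $R$ satisfy the axioms. We argue by induction on $n$. Steps 1 and 2 deal with $n=3$, where the pairwise axiom on needs is the full one, so that Lemma~\ref{lem:slice} applies. Steps 3 to 5 give the inductive step.

\medskip
\textbf{Step 1}. Let $n=3$ and $Y\neq0$, and suppose that (L) holds at $(Y,Z)$. We show that $F=H$.

Fix $z\in K$, and write $r(y)=R(y,z)$ and $d(y)=y-r(y)$ for $y\in H$. Then $r(H)\subseteq F$, $d$ vanishes on $F$, and the coordinates of $d$ add up to zero. With three agents, what a pair gains is what the third agent loses. So \emph{$\delta$-bounded gains} gives, for $\{i,j,k\}=N$,
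\begin{equation}\label{eq:third}
\big|d_i(y+t(e_j-e_k))-d_i(y)\big|\leq\delta|t|.
\end{equation}

Let $o=(Y/3,Y/3,Y/3)$, and let $C(\rho)$ be the closed disc in $H$ with center $o$ and radius $\rho$. Suppose that $F\neq H$. As $F$ is closed and contains $\Delta$, there is a largest $\rho$ with $C(\rho)\subseteq F$, and $0<\rho<\infty$. Choose $\kappa>1$ and $\varepsilon>0$ such that
$$
\theta=\sqrt5\,\kappa\delta<1
\qquad\text{and}\qquad
(1+72\kappa^2)\,\varepsilon\leq2\rho(\kappa-1).
$$
Take any boundary point of $C(\rho+\varepsilon)$, say $y=o+(\rho+\varepsilon)u$ with $\|u\|=1$ and $u_1+u_2+u_3=0$. For $\{i,j,k\}=N$, let $p_i=|u_j-u_k|$.

We first claim that
\begin{equation}\label{eq:di}
|d_i(y)|\leq\frac{\kappa\delta\varepsilon}{p_i}\qquad\text{whenever }p_i\geq\frac16.
\end{equation}
Name $j$ and $k$ so that $u_j-u_k=p_i$, and let $t=\kappa\varepsilon/p_i$ and $y'=y-t(e_j-e_k)$. Then
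\begin{align*}
\|y'-o\|^2&=(\rho+\varepsilon)^2-2\kappa\varepsilon(\rho+\varepsilon)+\frac{2\kappa^2\varepsilon^2}{p_i^2}\\
&\leq\rho^2-2\rho(\kappa-1)\varepsilon+(1+72\kappa^2)\varepsilon^2\ \leq\ \rho^2.
\end{align*}
Thus $d(y')=0$, and (\ref{eq:di}) follows from (\ref{eq:third}).

We next claim that two of the numbers $p_1,p_2,p_3$ exceed $1/6$ and have a ratio between $1/\varphi$ and $\varphi$. In increasing order, the three numbers have the form $a\leq b\leq a+b$, where $a+b=\max_iu_i-\min_iu_i$. The coordinates of $u$ add up to zero, so each has absolute value at most $a+b$. Hence $a+b\geq1/\sqrt3$ and $b\geq1/(2\sqrt3)$. If $b\leq\varphi a$, take $a$ and $b$. Otherwise $a+b<(1/\varphi+1)b=\varphi b$, and we take $b$ and $a+b$. In both cases the chosen numbers are at least $b/\varphi\geq1/(2\sqrt3\,\varphi)>1/6$.

Let $p_i$ and $p_j$ be the chosen numbers, and let $k$ be the remaining agent. Using $d_k=-d_i-d_j$, (\ref{eq:di}) and $\varphi+1/\varphi=\sqrt5$, we obtain
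\begin{align*}
u\cdot d(y)&=(u_i-u_k)d_i(y)+(u_j-u_k)d_j(y)\\
&\leq p_j|d_i(y)|+p_i|d_j(y)|
\ \leq\ \kappa\delta\varepsilon\Big(\frac{p_j}{p_i}+\frac{p_i}{p_j}\Big)
\ \leq\ \theta\varepsilon.
\end{align*}
Each point of $[y,r(y)]$ has the form $w=y-s\,d(y)$ with $s\in[0,1]$, and therefore
$$
\|w-o\|\geq u\cdot(w-o)\geq\rho+(1-\theta)\varepsilon.
$$
This holds for every boundary point $y$ of $C(\rho+\varepsilon)$. By Lemma~\ref{lem:cover}, each $x\in H$ with $\|x-o\|<\rho+(1-\theta)\varepsilon$ belongs to $r(C(\rho+\varepsilon))\subseteq F$. This contradicts the maximality of $\rho$. So $F=H$, that is, $R=R^L$ on $H\times K$.

\medskip
\textbf{Step 2}. Consider the set of $(Y,Z)\in\mathbb{R}\times\mathbb{R}_{++}$ for which $R=R^L$ on $H\times K$, and the corresponding set for $R^P$. Both are closed in $\mathbb{R}\times\mathbb{R}_{++}$ by \emph{continuity}, because $(Y^\nu,Z^\nu)\to(Y,Z)$ implies $\big(y+(Y^\nu-Y)e_1,\frac{Z^\nu}{Z}z\big)\to(y,z)$. They are disjoint, even at $Y=0$, since $R^P(\cdot,z)$ is constant on $H$ and $R^L(\cdot,z)$ is not. By Lemma~\ref{lem:slice} and Step 1, their union contains every pair with $Y\neq0$, and so, being closed, every pair. By connectedness, $R=R^L$ or $R=R^P$. This settles the case $n=3$.

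\medskip
\textbf{Step 3}. Let $n\geq4$, and assume the theorem for $n-1$ agents. For each $i$, restrict $R$ to the problems with $y_i=z_i=0$. By \emph{dummy}, agent $i$ receives nothing in them. The restriction is thus a rule for $N\setminus\{i\}$, and it inherits all the axioms. Hence it is laissez-faire or proportional redistribution.

The answer does not depend on $i$. Given distinct $i$ and $j$, choose distinct $k,l\notin\{i,j\}$. The problem $(e_k,e_l)$ belongs to both restrictions, and $R^L$ and $R^P$ differ at it. So there is $Q\in\{R^L,R^P\}$ such that
$$
h=R-Q
$$
vanishes at every problem in which some agent has neither income nor need. The coordinates of $h$ add up to zero, so, for each $k$,
\begin{equation}\label{eq:sum}
\sum_{j\neq k}(h_j+h_k)=(n-2)h_k.
\end{equation}

We shall use the following observation twice. For each $y\in\mathbb{R}^N$ and each $k\in N$,
\begin{equation}\label{eq:extend}
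\text{if $h(y,z)=0$ for all $z$ with $z_k=0$, then $h(y,z)=0$ for all $z$.}
\end{equation}
Indeed, take any $z$ and $j\neq k$, and move the whole need of $k$ to $j$. By \emph{pairwise no advantageous transfer of needs}, which $Q$ also satisfies, $h_j+h_k$ does not change. Thus $h_j(y,z)+h_k(y,z)=0$ for all $j\neq k$. By (\ref{eq:sum}), $h_k(y,z)=0$, and then $h(y,z)=0$.

A first consequence of (\ref{eq:extend}) is that
\begin{equation}\label{eq:zero}
h(y,z)=0\qquad\text{whenever some coordinate of $y$ is zero.}
\end{equation}
Now take any problem and distinct $j,k$, and move the whole income of $k$ to $j$. This leaves $Q_j+Q_k$ unchanged. By \emph{$\delta$-bounded gains} and (\ref{eq:zero}),
\begin{equation}\label{eq:pair}
|h_j(y,z)+h_k(y,z)|\leq\delta|y_k|.
\end{equation}

\medskip
\textbf{Step 4}. Suppose that $Q=R^P$. Take a problem $(y,z)$ with $z_k=0$, and let $x=R(y,z)$. By \emph{stability}, $h(x,z)=x-R^P(x,z)$, and so $h_k(x,z)=x_k$. Applying (\ref{eq:sum}) and (\ref{eq:pair}) at $(x,z)$ gives
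$$
(n-2)|x_k|\leq(n-1)\,\delta\,|x_k|.
$$
Since $\delta<\frac23\leq\frac{n-2}{n-1}$, we have $x_k=0$. By (\ref{eq:zero}), $h(x,z)=0$, and hence $R(y,z)=x=R^P(x,z)=R^P(y,z)$. We have shown that $h(y,z)=0$ whenever $z_k=0$. By (\ref{eq:extend}), $R=R^P$.

\medskip
\textbf{Step 5}. Suppose that $Q=R^L$. Take a problem $(x,z)$, let $H$ be the hyperplane of profiles with the same aggregate income as $x$, and let $M=\max_i|x_i|$. We claim that the profiles $y\in H$ with $x\in[y,R(y,z)]$ form a bounded set.

For such a profile, $x=y+s\,h(y,z)$ with $s\in[0,1]$. By (\ref{eq:pair}) and $\delta\leq1$,
$$
|y_j+y_k|\leq2M+|y_k|\qquad\text{for all distinct }j,k.
$$
There are two distinct agents $j,k$ with $y_jy_k\geq0$. For them the left side is $|y_j|+|y_k|$, so $|y_j|\leq2M$. For every $i\neq j$ it follows that
$$
|y_i|\leq|y_i+y_j|+|y_j|\leq2M+2|y_j|\leq6M,
$$
which proves the claim.

Lemma~\ref{lem:cover} therefore applies to $R(\cdot,z)$ on a sufficiently large ball in $H$ centered at $x$. It gives $x=R(y,z)$ for some $y$, and then $R(x,z)=x$ by \emph{stability}. Hence $R=R^L$. \qed

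\subsection*{Proof of Theorem \ref{thm:sharp}}
We use the identities $\varphi^2=\varphi+1$, $\varphi^3=2\varphi+1$ and $1+\varphi^2=\sqrt5\,\varphi$. Let $W$ be the set of profiles with $Y=1$ and $y_1\geq y_2\geq y_3$, and let
$$
v=(\varphi,1,-\varphi^2),\qquad w=(1,0,-\varphi).
$$
Then $\tau(y)=(w\cdot y-1)/(\sqrt5\,\varphi^2)$, the coordinates of $v$ add up to zero, and $w\cdot v=\sqrt5\,\varphi^2$. The mapping $\gamma$ parametrizes the line $\{y:Y=1,\ w\cdot y=1\}$ by the second coordinate, and $\gamma(s)\in W$ exactly when $0\leq s\leq1/\varphi$. For $y\in W$, the point $y-\tau(y)v$ lies on this line, so
\begin{equation}\label{eq:proj}
\gamma(y_2-\tau(y))=y-\tau(y)v.
\end{equation}
In particular, the two formulas defining $r^*$ agree on the points of $W$ with $\tau=0$. Hence $r^*$ is continuous on $W$. It takes values in $T=\{y\in W:\tau(y)\leq0\}$ and is the identity on $T$. The set $T$ is bounded, since its points satisfy $y_1\geq1/3$, and therefore $y_2\geq y_3\geq-2/(3\varphi)$, while their coordinates add up to one.

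We check next that $r^*$ preserves ties. Only profiles $y\in W$ with $\tau(y)>0$ need attention.
\begin{itemize}
\item If $y_1=y_2$, then $y=\gamma(1/\varphi)+t(1,1,-2)$ for some $t$, and $\tau(y)=t\varphi/\sqrt5$. Thus $t>0$ and $y_2-\tau(y)=1/\varphi+t(1-\varphi/\sqrt5)>1/\varphi$. So $r^*(y)=\gamma(1/\varphi)$, whose first two coordinates both equal $1/\varphi$.
\item If $y_2=y_3$, then $y=\gamma(0)+t(2,-1,-1)$ for some $t$, and $\tau(y)$ is a positive multiple of $t$. Thus $t>0$, $y_2-\tau(y)<0$ and $r^*(y)=(1,0,0)$.
\end{itemize}
Consequently, the extension of $r^*$ by relabeling is well defined. It is bounded, and it is continuous because it is so on each of six closed sets covering the plane. We can now verify the axioms.
\begin{itemize}
\item \emph{Homogeneity}, \emph{equal treatment of equals} and \emph{no advantageous transfer of needs}. The first is immediate from the definition. The second holds because $r^*$ preserves ties, and the third because the rule ignores needs.
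\item \emph{Continuity}. This is clear where $Y\neq0$, and it holds where $Y=0$ because $r^*$ is bounded.
\item \emph{Stability}. This holds because $r^*$ maps $W$ into $T$ and is the identity on $T$. The case $Y=0$ is trivial.
\item \emph{Dummy}. It suffices to show that $y_i=0$ implies $r^*_i(y)=0$ for $y\in W$. We always have $y_1>0$. If $y_3=0$, then $y_1\leq1$, so $\tau(y)\leq0$ and $r^*(y)=y$. If $y_2=0$, then either $\tau(y)\leq0$ and $r^*(y)=y$, or $y_2-\tau(y)<0$ and $r^*(y)=(1,0,0)$.
\item \emph{$(1/\sqrt5)$-bounded gains}. A transfer preserves $Y$. There is nothing to prove for $Y=0$, and otherwise we may rescale to $Y=1$. The plane is covered by finitely many closed convex polyhedra on each of which $r^*$ is the identity, a constant, or (up to relabeling) the mapping (\ref{eq:proj}). Any transfer can be split into finitely many consecutive transfers in the same direction, each within one polyhedron. In the first two cases, a transfer between $j$ and $k$ does not affect the third agent $i$. In the last case, it changes the award of $i$ at the absolute rate $|v_i|\,|w_j-w_k|/(\sqrt5\,\varphi^2)$. For $i=1,2,3$ the numerator is $\varphi\cdot\varphi$, $1\cdot(1+\varphi)$ and $\varphi^2\cdot1$, respectively. So the rate is always $1/\sqrt5$, and the total of the pair changes at the same absolute rate.
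\end{itemize}
Finally, the rule is not $R^L$ because $r^*$ is bounded, and it is not $R^P$ because it ignores needs. \qed

\subsection*{Proof of Proposition \ref{prop:spill}}
(i) For $n=3$, bounded spillovers and bounded gains are the same axiom, and Theorem~\ref{thm:main} applies. For $n\geq4$, we use induction and repeat Step 3 of the proof of Theorem~\ref{thm:main} as far as (\ref{eq:zero}).

If $Q=R^P$, then $R$ differs from $R^L$ at $(e_1,e_2)$ and at $(-e_1,e_2)$, and Theorem~\ref{thm:needs} gives $R=R^P$. If $Q=R^L$, take distinct $i,j,k$ and move the whole income of $k$ to $j$. By \emph{$\delta$-bounded spillovers} and (\ref{eq:zero}), $|h_i(y,z)|\leq\delta|y_k|$. Hence $x\in[y,R(y,z)]$ implies $(1-\delta)\max_i|y_i|\leq\max_i|x_i|$. This is the boundedness claim of Step 5, and $R=R^L$ follows as it does there.

(ii) \emph{Homogeneity}, \emph{equal treatment of equals} and \emph{no advantageous transfer of needs} are immediate, and \emph{dummy} follows from $\lambda\geq0$. For $Y\neq0$, $R^D(y,z)$ is $Y$ times the Euclidean projection of $y/Y$ onto the unit simplex. This gives \emph{stability} and \emph{continuity} there. Both extend to $Y=0$ because $\sum_i|R^D_i(y,z)|=|Y|$.

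For the two bounds it suffices to consider $Y>0$. The hyperplane $H$ is covered by closed convex polyhedra indexed by the non-empty groups $S$, defined by $y_i\geq\lambda_S$ for $i\in S$ and $y_i\leq\lambda_S$ for $i\notin S$, where $\lambda_S=(Y_S-Y)/|S|$. On such a polyhedron, each $i\in S$ receives $y_i-\lambda_S$ and the others receive zero. As before, it is enough to consider a transfer of size $|t|$ within one polyhedron. If both or neither of the two agents belong to $S$, no third party is affected. Otherwise $m=|S|\leq n-1$, and the only third parties affected are the other $m-1$ members of $S$, each by $|t|/m$. So the total of the pair changes by $\frac{m-1}{m}|t|\leq\frac{n-2}{n-1}|t|$. If any third party is affected, then $m\geq2$, and the effect on that party is at most $|t|/2$. \qed

\subsection*{Proof of Proposition \ref{prop:diff}}
Step 2 of the proof of Theorem~\ref{thm:main} works for any $n$. So it suffices to show that $F=H$ whenever $Y\neq0$ and (L) holds in Lemma~\ref{lem:slice}. Suppose not, and let $C$ be the largest closed ball in $H$ that is centered at $(Y/n,\dots,Y/n)$ and contained in $F$. Its radius is positive, as $\Delta\subseteq F$.

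Fix $z\in K$, let $r:H\to H$ be the restriction of $R(\cdot,z)$, and let $x\in C$. The mapping $r$ is the identity on $C$, and the vectors $y-x$ with $y\in C$ span the directions of $H$. So the derivative of $r$ at $x$ is the identity. For some $\eta>0$, therefore, $\|r(y)-y\|\leq\eta/2$ whenever $\|y-x\|=\eta$. By Lemma~\ref{lem:cover}, every point of $H$ at distance less than $\eta/2$ from $x$ lies in $r(H)\subseteq F$. Thus the compact set $C$ lies in the interior of $F$, and so does a slightly larger concentric ball. This contradicts the choice of $C$. \qed

\end{document}
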